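# Almost Every Wide FastGRNN Can Run Away

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the hidden state of FastGRNN stays bounded on bounded inputs, as the states of GRU and LSTM do for all weights. The answer is almost always no. Let the recurrent matrix be a dense or low-rank Gaussian matrix of width $d$ and of arbitrarily small norm. With probability tending to one, there is an open set of states from which the cell diverges linearly under every input sequence of a given amplitude. This holds simultaneously for all biases, both gate non-linearities and every positive residual weight $\nu$. With a Gaussian input matrix and a little more than $d/4$ input features, a finite input burst reaches this set from the zero state. The proof finds order $\sqrt d$ directions of escape by a second moment computation and a new zero-one law based on analyticity. In the dense case, with exponentially high probability, no change of the matrix by 2% of its spectral norm makes the cell ultimately bounded. Finally, for the sigmoid gate, the matrices that keep the state bounded under all positive column rescalings are exactly the negatives of semimonotone matrices.

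## 1 Introduction

**Objective**: FastGRNN [1] is a gated recurrent cell designed for microcontrollers, where the range of the hidden state must fit a small register. The theory in [1] concerns the training of the simpler FastRNN cell. This paper studies the forward state of FastGRNN itself.

**Bounded and unbounded cells**: A GRU averages its old state with a bounded candidate. The gates of an LSTM read only bounded quantities, so its forget gate stays away from one. Both cells therefore have bounded states on bounded inputs. In FastGRNN, the gate reads the raw state, and the candidate keeps a weight $\nu>0$ even when the gate is closed. Since the gate and the candidate share their matrices, a unit with a large positive pre-activation retains its value and adds $\nu$ to it. Hand-built matrices such as $U=\epsilon I$ can thus diverge. Typical matrices are much less obvious, because half of their entries are inhibitory and one strongly negative pre-activation can erase everything that a unit has accumulated.

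**Runaway directions**: The simplest way to diverge is for a set of units to excite its own members and inhibit all other units. A Gaussian matrix has fewer than one such set in expectation. This paper shows that allowing one extra unit, which inhibits itself and grows at a fractional rate, raises the expected count to order $\sqrt d$. The gate regulates the extra unit so that the motion survives all bounded inputs.

**From constant to high probability**: The second moment of this count is about $2.08$ times its squared mean. The usual argument therefore gives a probability of only about $0.48$. To reach probability one, the weights are rotated into an independent copy. Every limit of the normalized count is an analytic function of the angle, and this prevents it from vanishing.

**Contributions**: First, this paper proves that almost every wide FastGRNN has robustly diverging trajectories, however small its recurrent weights (Theorems 3.1 and 3.2, Corollary 3.3). The zero-one law used for this (Lemma C.1) applies to general functions of Gaussian vectors. Second, it shows that small changes to the weights cannot give global stability (Theorem 3.4). Third, it identifies the sign condition that does guarantee boundedness (Theorem 3.5).

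## 2 Related Work

**Stability of gated RNNs**: Norm conditions on the weights are known to give contraction for LSTM [2] and input-to-state stability for GRU [3] and the minimal gated unit [4]. For FastGRNN, the closest work is empirical. Kızılateş [5] reports state magnitudes of about 62 in a trained model, and a fall in F1 score from 0.918 to 0.16 when activations are confined to $[-1,1)$. No earlier boundedness or divergence theorem for this cell seems to be available. The observation that saturated gates turn LSTM units into counters is due to Weiss et al. [6].

**Random recurrent networks**: Mean-field and random matrix methods describe signal propagation and the onset of chaos in gated cells [7, 8]. Touboul [9] computes the exponential rate of the expected number of equilibria of an ungated network. The count used here is closest to the counts of attractors of asymmetric threshold networks [10, 11], and Appendix B uses their idea of a binomial law for the overlap of two patterns. Those works give expectations and annealed predictions, whereas Theorem 3.2 gives existence with high probability.

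**Boosting the second moment**: The standard tool when a second moment ratio exceeds one is small subgraph conditioning [12], adapted to dense disorder in [13]. It requires identifying statistics that explain all of the variance. Lemma C.1 needs only a two-point function. It combines a Gaussian rotation, as used by Kane [14] for polynomials, with the classical fact that an analytic covariance gives analytic sample paths [15].

**Complementarity**: Semimonotone matrices come from linear complementarity [16]. In the symmetric case they are the copositive matrices, which govern the stability of symmetric threshold-linear networks [17]. Theorem 3.5 needs no symmetry.

## 3 Runaway and Boundedness in FastGRNN

**Notation**: The state is $h_t\in\mathbb R^d$ and the input is $x_t\in\mathbb R^D$. The $j$-th row of $U$ is $U_j$, the indicator vector of a set $P$ is $1_P$, and $a_\pm=\max(\pm a,0)$. Unmarked norms are Euclidean or spectral. The letters $c,C$ denote positive constants whose values may change. FastGRNN is the recursion

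$$
\begin{aligned}
a_t&=Wx_t+Uh_{t-1},\qquad z_t=\sigma(a_t+b_z),\qquad \tilde h_t=\tanh(a_t+b_h),\\
h_t&=\big(\zeta(1-z_t)+\nu\big)\odot\tilde h_t+z_t\odot h_{t-1},
\end{aligned}\tag{1}
$$

where $0\le\zeta\le1$ and $0<\nu\le1$. In [1], $\nu$ is the sigmoid of a trainable scalar and so is always positive. Both gates used there have the form

$$\sigma(a)=1-\frac{\gamma}{1+e^{\gamma a}},$$

with $\gamma=1$ for the sigmoid and $\gamma=2$ for $\tanh$. In either case $|h_{t,j}|\le|h_{t-1,j}|+3$, so linear growth is the fastest possible.

### 3.1 Runaway directions

Let $P\subseteq[d]$, $i\notin P$ and $s\in(\frac13,\frac23)$. The vector $r=1_P+se_i$ is a *runaway direction* of $U$ if

$$U_{ii}<0,\qquad (Ur)_i=0,\qquad (Ur)_j>0\ \ (j\in P),\qquad (Ur)_j<0\ \ (j\notin P\cup\{i\}).$$

Unit $i$ is called the *balanced unit*. The definition involves no other parameter of the cell and is unchanged by positive scaling of $U$.

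**Theorem 3.1 (Robust Escape).** *Let $r$ be a runaway direction of $U$ with balanced unit $i$, and put*

$$\bar h(t)=\nu t\,r-\frac{\log t}{\gamma|U_{ii}|}\,e_i .$$

*For either gate, all $W,b_z,b_h,\zeta,\nu$ and all $R,L>0$, there are $T_0$ and $K$ with the following property. If $T\ge T_0$, $\|h_0-\bar h(T)\|_\infty\le L$ and $\sup_t\|x_t\|\le R$, then*

$$\|h_t-\bar h(T+t)\|_\infty\le K\qquad\text{for all }t\ge0 .$$

Thus $h_t/t\to\nu r$, and the set of states that diverge in this way contains arbitrarily large balls.

#### 3.1.1 Analysis

Call $U$ *dense Gaussian* if its entries are i.i.d. centered Gaussians. Call it *low-rank Gaussian* if $U=U^1(U^2)^\top$ as in [1], where the factors are independent $d\times m$ matrices of i.i.d. centered Gaussians and $m/d\to\mu\in(0,1]$. The variances are positive and may depend on $d$ in any way.

**Theorem 3.2 (Abundance of Runaway Directions).** *Let $U$ be dense or low-rank Gaussian, and let $Z$ be its number of runaway directions. For every $\epsilon>0$ there is $C$ such that*

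$$\liminf_{d\to\infty}\ \mathbb P\big(\sqrt d/C\le Z\le C\sqrt d\big)\ge1-\epsilon .$$

*In particular, $\mathbb P(Z\ge1)\to1$.*

The cell is normally started at zero, so it matters whether the diverging states can be reached.

**Corollary 3.3 (Escape from the Zero State).** *Let $U$ be as above. Let $W$ be an independent Gaussian matrix with $D\ge(\frac14+\epsilon)d$ for a fixed $\epsilon>0$. With probability tending to one, the following holds for either gate and all $b_z,b_h,\zeta,\nu,R$. There is a nonempty open set of finite input sequences after which, starting from $h_0=0$, every continuation with $\|x_t\|\le R$ makes the state diverge linearly.*

The burst itself may have large amplitude. Only the column space of $W$ matters, so the corollary also covers a product of Gaussian factors of rank at least $(\frac14+\epsilon)d$.

### 3.2 Nearby matrices

Training changes $U$ and may destroy a particular runaway direction. A topological obstruction to stability nevertheless persists. Call the cell *ultimately bounded* under a constant input if there is $R_0$ such that, for every $R$, all trajectories with $\|h_0\|\le R$ satisfy $\|h_t\|\le R_0$ from some time $t(R)$ on. Global contraction and input-to-state stability on $\mathbb R^d$ both imply this property.

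**Theorem 3.4 (No Stable Matrix Nearby).** *Let $U$ be dense Gaussian. With probability at least $1-Ce^{-cd}$, where $c$ and $C$ are absolute constants, the following holds. No cell whose recurrent matrix $U'$ satisfies $\|U'-U\|\le\|U\|/50$ is ultimately bounded, whatever its gate, its other parameters and its constant input.*

### 3.3 Bounded cells

The matrix $-U$ is *semimonotone* if every nonzero $v\ge0$ has an index $j$ with $v_j>0$ and $(Uv)_j\le0$.

**Theorem 3.5 (Boundedness Criterion).** *Fix the sigmoid gate and any $W,b_z,b_h,\zeta,\nu$. The following are equivalent.*

1. *$-U$ is semimonotone.*
2. *For every positive diagonal $\Lambda$, every trajectory of the cell with recurrent matrix $U\Lambda$ and bounded inputs is bounded.*

The condition holds whenever $U+U^\top\preceq0$. Tying the factors as $U=-U^1(U^1)^\top$ therefore guarantees boundedness without any norm constraint. The bound in the proof is a tower of exponentials whose height is linear in $d$. Appendix F shows that this cannot be avoided in general.

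## 4 Conclusions

This paper showed that a typical wide FastGRNN has open sets of linearly diverging states at every weight scale. For the sigmoid gate, it gave an exact criterion for boundedness under all positive column rescalings. These results do not contradict the theorems or the finite-length experiments of [1]. The diverging states may be far from the origin, and small inputs need not reach them. Sparse factors, the piecewise-linear gates used for quantization and a rate of convergence in Theorem 3.2 are not covered.

## A Escape Analysis

This appendix proves Theorem 3.1. Shift time so that the trajectory starts at time $T$. Put $\omega=\gamma|U_{ii}|$ and $y_t=h_{t,i}-\bar h_i(t)$. Fix the following constants, none of which depends on $T$:

$$\beta=\|U\|_\infty(L+5)+\|W\|R+\|b_z\|_\infty,\qquad M=2e^{\gamma\beta}\max\{\gamma\nu s,\ 1/(\gamma\nu s)\},$$

and $Y\ge L$ with $e^{\omega Y}\ge 2M/(\nu(1-s))$. We show by induction that, if $T$ is large, then for all $t\ge T$,

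$$|h_{t,j}-\nu tr_j|\le L+5\quad(j\ne i),\qquad -Y-Me^{\omega(Y+2)}\le y_t\le Y+2. \tag{2}$$

This holds at $t=T$. Suppose that it holds up to time $t$. The $o(1)$ terms below tend to zero as $T\to\infty$, uniformly in $t$ and in the inputs.

**Bound for the saturated units**: By (2), $a_{t+1}=\nu t\,Ur+O(\log t)$. Put $\kappa=\zeta+\nu/\gamma\le2$. Then (1) gives

$$
\begin{aligned}
h_{t+1,j}&=h_{t,j}+\nu+O(te^{-ct}) &&(j\in P),\\
h_{t+1,j}+\kappa&=(1-\gamma)(h_{t,j}+\kappa)+O(te^{-ct}) &&(j\notin P\cup\{i\}).
\end{aligned}
$$

The same holds at all earlier times, and the errors sum to less than one for large $T$. Since $|1-\gamma|\le1$, the first part of (2) holds at time $t+1$.

**Bound for the balanced unit**: We have $(U\bar h(t))_i=(\log t)/\gamma$. Hence

$$\gamma(a_{t+1,i}+b_{z,i})=\log t-\omega y_t+\gamma\beta_t,\qquad|\beta_t|\le\beta .$$

Since $h_{t,i}=(1+o(1))\nu st$, the leak $\lambda_t=(1-z_{t+1,i})h_{t,i}$ equals $(1+o(1))\gamma\nu s\,e^{\omega y_t-\gamma\beta_t}$. Both $z_{t+1,i}$ and $\tilde h_{t+1,i}$ are $1-o(1)$. Therefore

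$$y_{t+1}-y_t=\nu(1-s)-\lambda_t+o(1),\qquad M^{-1}e^{\omega y_t}\le\lambda_t\le Me^{\omega y_t}.$$

Take $T$ so large that the last $o(1)$ is at most $\nu(1-s)/2$ in absolute value. The increment of $y_t$ then lies in $[-Me^{\omega(Y+2)},\,2]$. It is nonpositive if $y_t\ge Y$ and nonnegative if $y_t\le-Y$. So the second part of (2) also holds at time $t+1$. ∎

## B Moments of the Number of Runaway Directions

**Setup**: By scale invariance, write $U=AB^\top$, where $A$ has standard Gaussian entries. In the dense case $B=I$, and in the low-rank case $B$ has $N(0,1/m)$ entries. Let $(A^*,B^*)$ be an independent copy of $(A,B)$, and put $A_\phi=A\cos\phi+A^*\sin\phi$. Define $B_\phi$ in the same way in the low-rank case, and put $B_\phi=I$ in the dense case. Let

$$U_\phi=A_\phi B_\phi^\top,\qquad \tau=\cos\phi\ \text{ (dense)},\qquad\tau=\cos^2\phi\ \text{ (low-rank)}.$$

For $u\in[0,1]$ define $g_\tau(u)=\frac1\pi\arccos(\tau(1-u))$. This function is strictly concave if $\tau>0$ and nonincreasing if $\tau\le0$. It exceeds $u$ for small $u>0$, and $g_\tau(1)=\frac12$. It therefore has a unique fixed point $u_\tau$ in $(0,1)$, and $g_\tau'(u_\tau)<1$. By the analytic implicit function theorem,

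$$\Gamma(\tau)=\frac1{1-g'_\tau(u_\tau)}$$

is real-analytic on a neighbourhood of $[-1,1]$. Numerically, $u_1\approx0.21$ and $\Gamma(1)\approx2.08$.

**Proposition B.1.** *Let $q_d=1/(3\pi\sqrt{2d})$. Then $\mathbb EZ\sim dq_d$, and for every fixed $\phi$,*

$$\mathbb E[Z(U)Z(U_\phi)]/(\mathbb EZ)^2\to\Gamma(\tau).$$

The rest of this appendix is the proof. A quantity is *negligible* if it is smaller than every power of $1/d$. Recall that two centered jointly Gaussian variables with correlation $\rho$ have opposite signs with probability $\frac1\pi\arccos\rho$.

**First moment**: Call $(i,P)$ a candidate. Its conditions on row $i$ amount to the event

$$S=\{U_i(1_P+\tfrac13e_i)>0>U_i(1_P+\tfrac23e_i)\}.$$

On $S$, row $i$ determines $r$. Given $B$ and that row, the other rows have the required signs with probability $2^{1-d}$. Thus $\mathbb EZ=d\,\mathbb P(S)$, where $P$ is a uniformly random subset of $[d]\setminus\{i\}$.

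Given $B$ and $P$, the probability of $S$ is $1/(2\pi)$ times the angle between the images under $B^\top$ of the two vectors defining $S$. Outside a negligible event, $|P|=d/2+O(d^{0.6})$ and $B^\top$ is a $(1+o(1))$-isometry on their span. Such a map changes sines of angles by a factor $1+o(1)$. Hence

$$\mathbb P(S\mid B,P)=\frac{1+o(1)}{2\pi\cdot3\sqrt{|P|}}=(1+o(1))\,q_d. \tag{3}$$

This proves the first claim.

**Expansion of the second moment**: Write $U'=U_\phi$. Given $(B,B_\phi)$, the row pairs $(U_j,U_j')$ are i.i.d. centered Gaussian vectors. Let $\rho(v,v')$ be the conditional correlation of $U_jv$ and $U'_jv'$, and put $p(v,v')=\frac1\pi\arccos\rho(v,v')$.

Take candidates $(i,P)$ for $U$ and $(i',P')$ for $U'$, with events $S,S'$ and directions $r,r'$. Let $J=\{i,i'\}$ and $n=d-|J|$. Put $y=1_{P\setminus J}$ and $y'=1_{P'\setminus J}$, and let $k$ be their Hamming distance. Let $H$ be the event that both candidates meet their conditions on the rows in $J$.

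Condition on $B$, $B_\phi$ and the rows in $J$, and suppose that $H$ holds. The other rows meet their conditions with probability $2^{-n}p^k(1-p)^{n-k}$, where $p=p(r,r')$. There are $2^n\binom nk$ pairs $(y,y')$ at distance $k$. With $\mathrm{Bin}$ denoting the binomial mass function,

$$\mathbb E[Z(U)Z(U')]=\sum_{i,i'}\ \sum_{P\cap J,\;P'\cap J}\ \sum_{k=0}^n\mathbb E_k\big[1_H\,\mathrm{Bin}(k;n,p(r,r'))\big]. \tag{4}$$

Here $\mathbb E_k$ averages over the weights and over a uniform pair $(y,y')$ at distance $k$. The middle sum has four terms if $i\ne i'$ and one term otherwise.

Let $\mathcal G$ be the event, determined by $(y,y',B,B_\phi)$, on which both of the following hold.

* $\|y\|^2$ and $\|y'\|^2$ are within $d^{0.6}$ of $d/2$.
* For all $v,w\in\mathrm{span}(y,y',e_i,e_{i'})$, the conditional covariances of $(U_jv,U_jw)$, $(U_j'v,U_j'w)$ and $(U_jv,U_j'w)$ are within $d^{-0.4}\|v\|\|w\|$ of $v^\top w$, $v^\top w$ and $\tau v^\top w$ respectively.

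Each of $y,y'$ is uniform on the cube. In the dense case the second condition is automatic. In the low-rank case it follows, up to negligible probability, from Bernstein's inequality in an orthonormal basis of the span. So $\mathcal G^c$ is negligible uniformly in $k$. Since (4) has $O(d^3)$ terms, we may restrict to $\mathcal G$.

The vectors $r-y$ and $r'-y'$ are bounded and orthogonal to both $y$ and $y'$. Also $2y^\top y'=\|y\|^2+\|y'\|^2-k$. On $\mathcal G$ it follows that

$$\rho(r,r')=\rho(y,y')+O(d^{-0.9}),\qquad\rho(y,y')=\tau(1-k/n)+O(d^{-0.4}). \tag{5}$$

Fix a small $\delta>0$, and call $k$ *central* if $|k/n-u_\tau|\le\delta$.

**Bound for non-central distances**: By (5), $p(r,r')=g_\tau(k/n)+o(1)$ uniformly in $k$. Hoeffding's inequality gives $\mathrm{Bin}(k;n,p)\le e^{-2n(k/n-p)^2}$. If $\tau<1$, then $u_\tau$ is the only fixed point of $g_\tau$ in $[0,1]$, so all non-central terms are negligible.

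If $\tau=1$, then $U'=U$, and the same argument handles non-central $k\ge\delta'n$ for any fixed $\delta'>0$. Identical candidates contribute $\mathbb EZ=o((\mathbb EZ)^2)$. Consider distinct candidates with $k<\delta'n$, where $\delta'$ is small. At least $d/3$ coordinates have $r_l=r'_l=1$, so Lagrange's identity gives

$$d^2\sin^2\angle(r,r')\ge\sum_{j<l}(r_jr_l'-r_lr_j')^2\ge\frac d3\|r-r'\|^2\ge\frac d3\max\{k,\tfrac19\}.$$

Hence $np(r,r')\ge c\sqrt{(k+1)d}\ge2k$ on $\mathcal G$. Chernoff's bound gives $\mathrm{Bin}(k;n,p)\le e^{-np/8}\le e^{-c\sqrt d}$, which is negligible.

**Sum over central distances**: Let $\theta_k^+$ and $\theta_k^-$ be the supremum and infimum of $\mathrm{Bin}(k;n,p)$ over $|p-p(y,y')|\le Cd^{-0.9}$. By (5), they enclose the binomial factor in (4) on $\mathcal G$. We claim that

$$\sum_{k\text{ central}}\mathbb E_k[1_{\mathcal G}\,\theta_k^\pm]\to\Gamma(\tau). \tag{6}$$

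Put $\xi=\sqrt n\,(p(y,y')-g_\tau(k/n))$. The sum $N=\|y\|^2+\|y'\|^2$ is distributed as $k+2\,\mathrm{Binomial}(n-k,\frac12)$. On $\mathcal G$,

$$\cos\angle(y,y')=1-k/N+O(d^{-0.8}).$$

In the dense case, $\rho(y,y')=\tau\cos\angle(y,y')$. In the low-rank case, given $(y,y')$, it is $\cos\phi$ times the uncentered sample correlation of $m$ i.i.d. Gaussian pairs with correlation $\cos\phi\cos\angle(y,y')$.

Up to $O(d^{-0.8})$, therefore, $p(y,y')$ is a smooth function of a bounded number of sample means, each with variance $O(1/d)$. This gives $\mathbb E_k[\xi^21_{\mathcal G}]\le C$ for all central $k$. The central limit theorem and the delta method also show that, whenever $k/n\to u_\tau$, the variable $\xi$ converges in law to a Gaussian $\xi_\infty$. Its law, possibly degenerate, depends only on $\phi$ and the ensemble.

Write $k=nu_\tau+w\sqrt n$. For bounded $w$ and for $p$ in the range defining $\theta^\pm_k$,

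$$(k-np)/\sqrt n=w/\Gamma(\tau)-\xi+o(1).$$

Let $\psi$ be the density of $N(0,u_\tau(1-u_\tau))$. The local limit theorem gives

$$\sqrt n\,\mathbb E_k[1_{\mathcal G}\theta_k^\pm]\to\mathbb E\,\psi\big(w/\Gamma(\tau)-\xi_\infty\big).$$

For all central $k$, Stirling's formula and Pinsker's inequality give $\mathrm{Bin}(k;n,p)\le Cn^{-1/2}e^{-2n(k/n-p)^2}$. Since $\delta$ is small, $\sqrt n\,|k/n-g_\tau(k/n)|\ge c|w|$. Chebyshev's inequality for $\xi$ then yields $\sqrt n\,\mathbb E_k[1_{\mathcal G}\theta_k^\pm]\le C/(1+w^2)$. By dominated convergence, the sum in (6) tends to

$$\int_{\mathbb R}\mathbb E\,\psi\big(w/\Gamma(\tau)-\xi_\infty\big)\,dw=\Gamma(\tau).$$

**Probability of $H$**: Condition on $(y,y',B,B_\phi)\in\mathcal G$ with $k$ central. If $i=i'$, then $\mathbb P(H)\le\mathbb P(S)\le2q_d$ by (3). By (6), these terms contribute $O(dq_d)=o((\mathbb EZ)^2)$ to (4).

Let $i\ne i'$. The events $S$ and $S'$ involve different rows, so $\mathbb P(S\cap S')=(1+o(1))q_d^2$. These events, as well as $r$ and $r'$, are determined by the two triples

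$$(U_iy,\ U_{ii},\ U_{ii'})\qquad\text{and}\qquad(U'_{i'}y',\ U'_{i'i'},\ U'_{i'i}).$$

Outside a negligible event, the four matrix entries are at most $\log d$ in absolute value. On $S\cap S'$, all six variables are then at most $2\log d$ in absolute value. Condition on such values. The remaining requirements of $H$ are the signs of $U_{i'}r$ and $U'_ir'$, and these are now independent Gaussians.

Normalize all variables by their standard deviations before this last conditioning. The second triple has correlation matrix $I+O(d^{-0.4})$. Its correlations with $U_{i'}r$ are $(\tau(1-k/n),0,0)+O(d^{-0.4})$. Its normalized values are $O(d^{-1/2}\log d)$, $O(\log d)$ and $O(\log d)$. Thus the normalized $U_{i'}r$ has conditional mean $O(d^{-0.4}\log d)$ and conditional variance $1-\tau^2(1-k/n)^2+o(1)\ge c$.

Each sign of $U_{i'}r$ therefore has probability $\frac12+o(1)$, and the same holds for $U_i'r'$. So $\mathbb P(H)=(\frac14+o(1))q_d^2$, uniformly. Substituting this and (6) into (4) gives

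$$\mathbb E[Z(U)Z(U')]=(1+o(1))\,d(d-1)\,q_d^2\,\Gamma(\tau).\qquad∎$$

## C An Analytic Zero-One Law

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with its uniform probability measure.

**Lemma C.1.** *Let $X_d$ be real, measurable, square-integrable stationary processes on $\mathbb T$. Suppose that $\mathbb EX_d(0)=1$ and that $X_d(0)$ and $X_d(\pi/2)$ are independent. Suppose also that $Q_d(\phi)=\mathbb E[X_d(0)X_d(\phi)]$ converges at every $\phi$ to a real-analytic function $Q$. Then*

$$\lim_{\delta\to0}\ \limsup_{d\to\infty}\ \mathbb P(|X_d(0)|\le\delta)=0 .$$

*Proof.* By stationarity, the Fourier coefficients satisfy $\mathbb E|\hat X_d(l)|^2=\hat Q_d(l)$. Since $|Q_d|\le Q_d(0)$, bounded convergence gives $\hat Q_d(l)\to\hat Q(l)$. By Parseval's identity,

$$\sum_l\hat Q_d(l)=Q_d(0)\to Q(0)=\sum_l\hat Q(l).$$

The terms are nonnegative, so $\hat Q_d\to\hat Q$ in $\ell^1$. The expected high-frequency energy of $X_d$ is therefore uniformly small, and the laws of $X_d$ are tight in $L^2(\mathbb T)$.

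Suppose that the conclusion fails. Then, along a subsequence, $\mathbb P(|X_d(0)|\le\delta_d)\ge\epsilon>0$ with $\delta_d\to0$, and $X_d$ converges in law to some $X$ in $L^2(\mathbb T)$. Fatou's lemma and the analyticity of $Q$ give

$$\mathbb E|\hat X(l)|^2\le\hat Q(l)\le Ce^{-2c|l|}.$$

Hence $\sum_le^{c|l|}|\hat X(l)|^2<\infty$ almost surely, so $X$ is real-analytic. Either $X\equiv0$ or $X$ has finitely many zeros. Let $\alpha=\mathbb P(X\equiv0)$.

Put $f_\delta(x)=(1-|x|/\delta)_+$. Stationarity and independence give

$$\mathbb E\int f_\delta(X_d(\phi))\,f_\delta(X_d(\phi+\tfrac\pi2))\,d\phi=\Big(\mathbb E\int f_\delta(X_d(\phi))\,d\phi\Big)^2 .$$

Both integrals are bounded continuous functionals on $L^2(\mathbb T)$, so the identity passes to $X$. Letting $\delta\to0$ gives $\alpha=\alpha^2$. Moreover,

$$\mathbb E\int f_\delta(X(\phi))\,d\phi=\lim_d\mathbb Ef_\delta(X_d(0))\ge\epsilon$$

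for every $\delta$. So $\alpha\ge\epsilon$, and hence $\alpha=1$. But $\hat X_d(0)$ has mean one and bounded second moment, which forces $\mathbb E\hat X(0)=1$. This is a contradiction. ∎

**Proof of Theorem 3.2**: The process $X_d(\phi)=Z(U_\phi)/\mathbb EZ$ is stationary by Gaussian rotation invariance, and $U_0$ and $U_{\pi/2}$ are independent. By Proposition B.1, Lemma C.1 applies with $Q(\phi)=\Gamma(\cos\phi)$ or $\Gamma(\cos^2\phi)$. Since $\mathbb EZ\sim\sqrt d/(3\pi\sqrt2)$, this gives the lower bound on $Z$. Markov's inequality gives the upper bound. ∎

## D Reachability from the Zero State

This appendix proves Corollary 3.3. We may assume that $\epsilon<\frac14$. Each candidate succeeds with probability at most $2^{1-d}$, so the expected number of runaway directions with $|P|>(\frac12+\epsilon)d$ is exponentially small. By Theorem 3.2, with probability tending to one we can choose, as a function of $U$, a runaway direction with $|P|\le(\frac12+\epsilon)d$. Put $V=P\cup\{i\}$.

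Wendel's theorem [18] states that $N$ independent standard Gaussian vectors in $\mathbb R^D$ lie in an open half-space through the origin with probability $\mathbb P(\mathrm{Binomial}(N-1,\frac12)\le D-1)$. For $N\le|P|+2$, this is at least $1-e^{-cd}$. By a union bound, with probability tending to one the following holds. For every $j\notin P$ and each choice of sign, some $x$ satisfies $\pm(Wx)_j>0$ and $(Wx)_l>0$ for all $l\in V\setminus\{j\}$.

A positive combination of these two inputs has $(Wx)_j=0$. Hence, from any state, one input can give $a_j$ any prescribed value while making $a_l$ arbitrarily large on $V\setminus\{j\}$. Choose $a_j$ so that $|z_jh_j|\le1$. After this step $|h_j|\le3$, and every unit of $V\setminus\{j\}$ has gained $\nu$, up to an arbitrarily small error. Call this step *clearing* $j$.

For a large integer $T$, let $T'=\lfloor\bar h_i(T)/\nu\rfloor$. Clear $i$ for $T-T'$ steps. Then clear the units outside $V$ in cyclic order for $T'$ steps. No coordinate gains more than 3 in absolute value per step, so the final state is within $3d+5$ of $\bar h(T)$ in the maximum norm. Apply Theorem 3.1 with $L=3d+6$, which does not depend on $T$. By continuity, all nearby bursts also work. ∎

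## E Nearby Matrices

This appendix proves Theorem 3.4. Scale $U$ to have standard Gaussian entries. Let $\mathcal K$ be the set of pairs $(v,w)$ such that $v\ge0$, $\|v\|=1$ and, for some $s\ge0$,

$$w_j\le-s\ \text{ for all } j,\qquad w_j=-s\ \text{ whenever }v_j>0 .$$

**A necessary condition**: We first show that an ultimately bounded cell with matrix $U'$ has $(v,U'v)\in\mathcal K$ for some $v$. Suppose that there is no such $v$. Let $x$ be the constant input, and let $F_s$ be the update (1) with $s\ge0$ added to every pre-activation. The fixed points of $F_s$ are the solutions of $h=\Phi(U'h+Wx+s\mathbf 1)$, where $\Phi$ acts coordinatewise by

$$\Phi_j(a)=\Big(\zeta+\frac\nu\gamma\big(1+e^{\gamma(a+b_{z,j})}\big)\Big)\tanh(a+b_{h,j}).$$

Each $\Phi_j$ is bounded on left half-lines and tends to $+\infty$ exponentially as $a\to+\infty$.

The set of solutions $(h,s)$ is bounded. Otherwise, divide a diverging sequence of solutions by $\|h\|+s$ and take a limit $(v,s^*)\ne0$. Then:

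* $v\ge0$, because $\Phi$ is bounded below.
* $U'v+s^*\mathbf 1\le0$, because $\Phi$ grows faster than linearly.
* Equality holds wherever $v_j>0$, because $\Phi_j$ is bounded on left half-lines.

The second property rules out $v=0$. Normalizing $v$ then gives a pair in $\mathcal K$, contrary to our assumption.

So $F_s$ has no fixed point for large $s$. By homotopy invariance, the Brouwer degree $\deg(I-F_0,\Omega)$ is zero for every large open ball $\Omega$ about the origin.

Ultimate boundedness places all periodic points of $F_0$ inside such a ball. It also gives $F_0^p(\overline\Omega)\subset\Omega$ for every large prime $p$, so $\deg(I-F_0^p,\Omega)=1$. We now use the mod $p$ theorem of Zabreiko–Krasnosel'skii and Steinlein [19]. It states that if $F$ is continuous, $F^p$ has no fixed point on $\partial\Omega$, and $F$ preserves the set of fixed points of $F^p$ in $\Omega$, then

$$\deg(I-F^p,\Omega)\equiv\deg(I-F,\Omega)\pmod p .$$

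This gives $1\equiv0\pmod p$, a contradiction.

Consequently, every ultimately bounded cell has $\|U'-U\|\ge\Delta:=\inf_{\mathcal K}\|Uv-w\|$.

**Bound for $\Delta$**: Let $g,f\in\mathbb R^d$ and $g_0\in\mathbb R$ be standard Gaussian and independent of each other and of $U$. Gordon's min-max comparison [20], applied to the processes $y^\top Uv+g_0$ and $-g^\top y-f^\top v$ on unit vectors with thresholds $t+y^\top w$, gives

$$\mathbb P(\Delta+g_0\ge t)\ \ge\ \mathbb P\Big(\inf_{\mathcal K}\big(\|g+w\|-f^\top v\big)>t\Big). \tag{7}$$

Fix $(v,w)\in\mathcal K$ with parameter $s$. Define $b\ge0$ by $b^2=\sum_{j:v_j>0}(f_j)_+^2$, so that $f^\top v\le b\le\|f_+\|$. If $v_j>0$, then $(g_j+w_j)^2=(g_j-s)^2$. Otherwise $(g_j+w_j)^2\ge(s-g_j)_+^2$. Hence

$$
\begin{aligned}
\|g+w\|^2-b^2&\ge\sum_j\Big[(s-g_j)_+^2+\min\{(g_j-s)_+^2,(f_j)_+^2\}-(f_j)_+^2\Big]\\
&\ge\sum_j\Big[(g_j)_-^2+\min\{(g_j)_+^2,(f_j)_+^2\}-(f_j)_+^2\Big]+2s\sum_j\Big[(g_j)_--(g_j)_+1_{f_j>0}\Big].
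\end{aligned}
$$

The second line uses the tangent lines at $s=0$ of the convex functions $(s-g_j)_+^2$ and $(g_j-s)_+^2$.

The terms of the first sum have mean $\frac14\mathbb E\min(g_1^2,f_1^2)=\frac14(1-\frac2\pi)>0.09$. The terms of the second sum have positive mean. By Bernstein's inequality, with probability at least $1-Ce^{-cd}$, the first sum is at least $0.09d$, the second is positive, and $\|f_+\|^2\le0.51d$. On this event, throughout $\mathcal K$,

$$\|g+w\|-f^\top v\ge\sqrt{b^2+0.09d}-b\ge(\sqrt{0.60}-\sqrt{0.51})\sqrt d>0.06\sqrt d .$$

Also, $g_0\le0.01\sqrt d$ and $\|U\|\le2.4\sqrt d$ except with exponentially small probability. By (7), $\Delta\ge0.05\sqrt d>\|U\|/50$ with the required probability. ∎

## F Boundedness Criterion

This appendix proves Theorem 3.5.

**Sufficiency**: Semimonotonicity is preserved by positive column scaling, so take $\Lambda=I$. We first show that each unit is bounded below. Write $h$ and $h^+$ for its value before and after a step. If $\tilde h\ge0$, then $h^+\ge\min(h,0)$. If $\tilde h<0$, then $1-z\ge\eta:=\sigma(b_h-b_z)$, because the gate and the candidate share their pre-activation. In that case

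$$h^+\ge zh-(1-z)(\zeta+\nu/\eta).$$

So the unit never falls below the smaller of its initial value and $-\zeta-\nu/\eta$.

Put $v_t=(h_t-\zeta\mathbf 1)_+$. Then $h_t-v_t$ is bounded, and for some $C$,

$$v_{t+1}\le z_{t+1}\odot v_t+\nu\mathbf 1,\qquad a_{t+1}+b_z\le Uv_t+C\mathbf 1 .$$

Define $K_0=0$ and $K_{l+1}=K_l+d\nu\,(1+e^{\|U\|_\infty K_l+C})$. Suppose that $\|v_t\|_\infty>K_d$. Then one of the $d$ intervals $(K_l,K_{l+1}]$ with $l<d$ contains no coordinate of $v_t$.

Apply semimonotonicity to the vector obtained from $v_t$ by setting to zero all coordinates that are at most $K_l$. This gives an index $j$ with $v_{t,j}>K_{l+1}$ and $(Uv_t)_j\le\|U\|_\infty K_l$. Hence $(1-z_{t+1,j})v_{t,j}\ge d\nu$, and so $\|v_{t+1}\|_1\le\|v_t\|_1$. If instead $\|v_t\|_\infty\le K_d$, then $\|v_{t+1}\|_1\le d(K_d+\nu)$. Therefore

$$\sup_t\|v_t\|_1\le\max\{\|v_0\|_1,\ d(K_d+\nu)\}.$$

**Necessity**: If $-U$ is not semimonotone, then some $v\ge0$ with nonempty support $P$ has $(Uv)_j\ge2\eta>0$ for all $j\in P$. Let $\Lambda_{jj}=v_j$ on $P$ and $\Lambda_{jj}=\epsilon$ elsewhere, where $0<3\epsilon\|U\|_\infty\le\eta\nu$. Start at a large time $T$ from $h_T=\nu T1_P$, with zero input.

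Off $P$, we always have $|h_{t,j}|\le3t$. As long as $|h_{t,j}-\nu t|\le1$ on $P$, it follows that $(U\Lambda h_t)_j\ge\eta\nu t-C$ on $P$. Each unit in $P$ then gains $\nu+O(te^{-ct})$ in the next step. For large $T$ these errors sum to less than one, so the hypothesis persists and the state diverges. ∎

**Size of the bound**: Let $U_{j+1,j}=1$ for $j<d$, and let all other entries vanish. Then $-U$ is semimonotone, as one sees by taking the first index in the support of $v$. Take $W=0$, $\zeta=\nu=1$ and $b_z=b_h=\mathbf 1$. By induction on $j$, unit $j$ follows an affine recursion whose coefficients converge and whose limiting slope lies in $(0,1)$. It therefore converges to a limit $h_j^*$. These limits satisfy $h_1^*>0$ and

$$h^*_{j+1}=(2+e^{h_j^*+1})\tanh(h_j^*+1)\ge e^{h_j^*}.$$

So a bounded cell with weights in $\{0,1\}$ can approach a state whose size is a tower of $d-1$ exponentials.
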